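# Shapley Meets Leibniz: A Direct Proof of the Unique-Uniform Formula for Attribution

Claude

*Autonomous unpublished manuscript*

An advertiser who observes a purchase must decide how much of it to credit to each ad along the way. Singal, Besbes, Desir, Goyal and Iyengar answer this question with the *counterfactual adjusted Shapley value*. Their main theorem says that, in a Markovian model, this metric splits each conversion equally among the distinct state-action pairs on the user's path and subtracts the corresponding share in a counterfactual chain. We prove the theorem in one paragraph, starting from the definition and using no game theory. The only tool is that two adjacent Shapley weights add up to a Shapley weight for one player fewer. We also give a four-line proof of the uniqueness assertion in their axiomatic characterization, which shows that the symmetry axiom is redundant.

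*Key words*: Online advertising, attribution, Markov chain, Shapley value, harmonic triangle

## 1. Introduction

A customer typically meets several ads before buying, and budgets depend on how the sale is divided among them. An equal split is easy to compute but ignores what the customer would have done without the ads. The Shapley value (SV) has axiomatic support, but it is defined by a sum over exponentially many coalitions. Singal et al. (2019), henceforth SBDGI, connect the two. They introduce the counterfactual adjusted Shapley value (CASV) and characterize it by four axioms (their Theorem 1). They then identify it with an adjusted "unique-uniform" split (their Theorem 2, which they designate as their main result). How little is needed to prove these statements?

### 1.1. Related literature

SBDGI write CASV as a difference of two SVs. They expand each of the two games over user paths and then quote the value of a carrier (or unanimity) game from Shapley (1953). A self-contained version must also prove this last fact. The arguments we know for it fall into two classes.

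**1.1.1. Game-theoretic arguments.** The value of a carrier game follows from efficiency, symmetry and the null player property, once these have been verified for SV. Molina et al. (2020) obtain the equal split for observed advertising paths through carrier games and Harsanyi dividends. Gudmundsson et al. (2026) use carrier games for a path-counting game.

**1.1.2. Evaluations of the weights.** Zhao et al. (2018) prove the equal split for observed paths by a binomial summation. Two classical devices are shorter. One reads the weights as probabilities under a random ordering of the players (Shapley 1953), and asks which member of the carrier comes last. The other writes the weights as beta integrals (Owen 1972). The reduction of SBDGI followed by either device is the simplest complete earlier proof that we know.

The recurrence we use is also classical. It is the rule of Leibniz's harmonic triangle. It holds for the weights of every semivalue (Dubey et al. 1981), and it underlies the fact that null players can be removed from a game (Derks and Haller 1999). We claim no novelty for it, or for the expansion over paths, which we take from SBDGI.

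### 1.2. Our approach and contributions

SBDGI prove both theorems by passing from CASV to the classical SV. We work directly with the difference between a player and its counterfactual.

First, we prove the main theorem by cancellation. Paths that avoid the player drop out of this difference. For each remaining path, the players that it avoids drop out of the sum over coalitions, one at a time. A single term survives, and it is the unique-uniform share. The earlier proof is already short, and our gain lies in what is no longer needed: the decomposition into two SVs, the intermediate proposition on SV, and any axiom, random ordering, integral or binomial sum.

Second, we prove uniqueness in the axiomatic characterization without Shapley's uniqueness theorem and without the symmetry axiom. This replaces the longest argument in SBDGI and closes a gap in it (Remark 1). All comparisons are with their manuscript of May 22, 2019. We have not examined the proofs in the 2022 journal version.

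**Outline.** Section 2 sets up the model. Section 3 treats the axioms. Section 4 proves the main theorem and depends only on Section 2. Section 5 concludes. The two theorems are numbered as in SBDGI.

## 2. Model

We recall the chain (Section 2.1) and the metric (Section 2.2) of SBDGI.

### 2.1. Markovian model of user behavior

**States and actions.** There are $m$ states, forming the set $\mathbb S$, and two further absorbing states $c$ (conversion) and $q$ (quit). The actions are $\mathbb A=\{1,\dots,n\}$, where action 1 shows no ad. In the chain $\mathcal M$, a user starts at $s\in\mathbb S$ with probability $\lambda_s$. At $s$, action $a$ is taken with probability $\beta_s^a$, after which the user moves to $s'\in\mathbb S\cup\{c,q\}$ with probability $p^a_{ss'}$.

**Paths.** The *players* are the elements of $N:=\mathbb S\times\mathbb A$. A *converting path* is a finite sequence of players $\mathcal P=((s_1,a_1),\dots,(s_T,a_T))$, with $T\ge1$, followed by $s_{T+1}=c$. Its probability is
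$$g(\mathcal P):=\lambda_{s_1}\prod_{i=1}^T\beta_{s_i}^{a_i}\,p^{a_i}_{s_is_{i+1}}.$$
We write $U(\mathcal P)$ for the set of players on $\mathcal P$, and $u(\mathcal P):=|U(\mathcal P)|$. All sums over $\mathcal P$ range over converting paths.

**Counterfactual chain.** For $r=(s,a)$, the chain $\mathcal M_r$ is $\mathcal M$ with $p^a_{ss'}$ replaced by $p^1_{ss'}$ for every $s'$. The modified steps keep the label $r$. Its path probabilities are denoted by $g_r$.

### 2.2. Counterfactual adjusted Shapley value

**Characteristic function.** The value $v(\mathcal X)$ of a coalition $\mathcal X\subseteq N$ is the probability of conversion when every player outside $\mathcal X$ sends the user to $q$. The *counterfactual player* $\tilde r$ of $r=(s,a)$, written $(s,1)^a$ in SBDGI, takes the no-ad action at $s$ with probability $\beta_s^a$. Thus, for $r\notin\mathcal X$, the number $v(\mathcal X\cup\{\tilde r\})$ is the value of $\mathcal X\cup\{r\}$ in $\mathcal M_r$. If $a=1$, then $\tilde r=r$.

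A converting path that uses an absent player cannot occur, and every other converting path keeps its probability. Hence
$$v(\mathcal X)=\sum_{\mathcal P:\,U(\mathcal P)\subseteq\mathcal X}g(\mathcal P),\qquad v(\mathcal X\cup\{\tilde r\})=\sum_{\mathcal P:\,U(\mathcal P)\subseteq\mathcal X\cup\{r\}}g_r(\mathcal P).\tag{1}$$

**The metric.** The Shapley weight of a coalition that contains $k$ of the other players and omits $\ell$ of them is
$$W(k,\ell):=\frac{k!\,\ell!}{(k+\ell+1)!}.$$
With $W_{\mathcal X}:=W(|\mathcal X|,|N|-1-|\mathcal X|)$, the CASV of $r$ is
$$\psi_r:=\sum_{\mathcal X\subseteq N\setminus\{r\}}W_{\mathcal X}\,\big\{v(\mathcal X\cup\{r\})-v(\mathcal X\cup\{\tilde r\})\big\}.\tag{2}$$

## 3. Axioms

The linearity axiom refers to a vector space of characteristic functions, which we now make explicit. A *game* is a real function $v$, with $v(\emptyset)=0$, on the coalitions $\mathcal X\subseteq N$ and $\mathcal X\cup\{\tilde r\}$ with $r\notin\mathcal X$. A *rule* $\varphi$ assigns a number $\varphi_r(v)$ to each game and player. Formula (2) defines a rule $\psi$. No smaller vector space would serve as the domain, because the games arising from Markov chains span all games (Appendix B).

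The *counterfactual value* of $r$ is
$$\tilde\pi_r(v):=\sum_{\mathcal X\subseteq N\setminus\{r\}}W_{\mathcal X}\,\big\{v(\mathcal X\cup\{\tilde r\})-v(\mathcal X)\big\}.$$
For the game of a chain $\mathcal M$, this is the SV of $r$ in $\mathcal M_r$.

**THEOREM 1 (Axioms).** *The rule $\varphi=\psi$ has the following properties.*

1. ***Counterfactual efficiency:*** *$\sum_r\varphi_r(v)=v(N)-\sum_r\tilde\pi_r(v)$.*
2. ***Counterfactual symmetry:*** *$\varphi_r(v)=\varphi_j(v)$ whenever distinct players $r,j$ satisfy, for all $\mathcal X\subseteq N\setminus\{r,j\}$,*

   (A) $v(\mathcal X\cup\{r\})-v(\mathcal X\cup\{\tilde r\})=v(\mathcal X\cup\{j\})-v(\mathcal X\cup\{\tilde j\})$, *and*

   (B) $v(\mathcal X\cup\{\tilde r,j\})=v(\mathcal X\cup\{\tilde j,r\})$.
3. ***Linearity:*** *each $\varphi_r$ is linear in $v$.*
4. ***Counterfactual null player:*** *$\varphi_r(v)=0$ whenever $r$ is counterfactually null in $v$, that is, $v(\mathcal X\cup\{r\})=v(\mathcal X\cup\{\tilde r\})$ for all $\mathcal X\subseteq N\setminus\{r\}$.*

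*No other rule satisfies 1, 3 and 4. In particular, no other rule satisfies all four.*

The routine check that $\psi$ has these properties is in Appendix A.

*Proof of uniqueness.* Let $\varphi$ satisfy 1, 3 and 4. Then $e:=\varphi-\psi$ is linear, sums to zero over the players, and vanishes at counterfactually null players. Fix $v$ and $r$. Let $v'$ agree with $v$, except that $v'(\mathcal X\cup\{\tilde r\}):=v(\mathcal X\cup\{r\})$ for all $\mathcal X\subseteq N\setminus\{r\}$. Then $r$ is counterfactually null in $v'$, and every other player is counterfactually null in $v-v'$. Therefore
$$e_r(v)=e_r(v-v')=-\sum_{j\ne r}e_j(v-v')=0.\qquad\square$$

**Remark 1 (The earlier argument).** SBDGI aim to show that $\varphi+\tilde\pi$ satisfies Shapley's axioms. To verify the classical null player and symmetry axioms, they suppose that the hypotheses of the counterfactual axioms hold as well. These do not follow from the classical hypotheses. For instance, take one state at which the ad is always shown, the ad leads to $q$, and no ad leads to $c$. The ad is null in the classical sense but is not counterfactually null. The proof above does not need this step.

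## 4. Characterizing counterfactual adjusted Shapley value

We now turn to the main theorem. The *unique-uniform share* of $r$ in a user path is
$$w_r(\mathcal P):=\begin{cases}1/u(\mathcal P)&\text{if $\mathcal P$ converts and $r\in U(\mathcal P)$,}\\0&\text{otherwise.}\end{cases}$$

**THEOREM 2 (Unique-uniform formula).** *For every chain $\mathcal M$ and every player $r=(s,a)$,*
$$\psi_r=\mathbb E_{\mathcal P\sim\mathcal M}[w_r(\mathcal P)]-\mathbb E_{\mathcal P\sim\mathcal M_r}[w_r(\mathcal P)].$$

*Proof.* Substitute (1) into (2) and collect the terms of each path. This is legitimate because there are finitely many coalitions, and $g$ and $g_r$ each have total mass at most 1. A path that avoids $r$ contributes nothing, since $g(\mathcal P)=g_r(\mathcal P)$. For a path through $r$, put $u=u(\mathcal P)$ and $F=N\setminus U(\mathcal P)$. The path is counted exactly when $\mathcal X$ consists of its $u-1$ other players together with some $Y\subseteq F$. So the coefficient of $g(\mathcal P)-g_r(\mathcal P)$ is
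$$\sum_{Y\subseteq F}W\big(u-1+|Y|,\ |F\setminus Y|\big).\tag{3}$$
Given $j\in F$, pair each $Y\subseteq F\setminus\{j\}$ with $Y\cup\{j\}$. Since
$$W(k,\ell+1)+W(k+1,\ell)=W(k,\ell)\,\frac{(\ell+1)+(k+1)}{k+\ell+2}=W(k,\ell),\tag{4}$$
the sum (3) is unchanged when $j$ is deleted from $F$. Deleting every element of $F$ leaves the single term $W(u-1,0)=1/u$. Hence $\psi_r=\sum_{\mathcal P}w_r(\mathcal P)\{g(\mathcal P)-g_r(\mathcal P)\}$, as claimed. $\square$

**Example 1 (The harmonic triangle).** The weights for one, two, three and four players form the rows
$$\begin{array}{ccccccc}&&&1&&&\\&&\tfrac12&&\tfrac12&&\\&\tfrac13&&\tfrac16&&\tfrac13&\\\tfrac14&&\tfrac1{12}&&\tfrac1{12}&&\tfrac14\end{array}$$
Identity (4) says that each entry is the sum of the two beneath it. The unique-uniform shares lie along the edge. With four players and $u=2$, the proof climbs two rows:
$$\left(\tfrac1{12}+\tfrac1{12}\right)+\left(\tfrac1{12}+\tfrac14\right)=\tfrac16+\tfrac13=\tfrac12.$$

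**Remark 2 (Absorption).** SBDGI assume that $\mathcal M$ is absorbing. The proof does not use this, because a path that never ends does not convert. This is convenient even under their assumption, which $\mathcal M_r$ need not inherit. An example is a single state at which the ad is always shown and always converts, while the no-ad action leaves the user in place.

## 5. Conclusions and further research

The unique-uniform formula follows from the definition of CASV and identity (4). The same proof applies to the aggregated model in Section 7 of SBDGI, with actions as players and $U(\mathcal P)$ as the set of actions on the path.

Symmetry is redundant in Theorem 1 because counterfactual efficiency already carries the Shapley weights, through $\tilde\pi$. It would be of interest to characterize CASV by axioms in which these weights do not appear.

## References

Derks JJM, Haller HH (1999) Null players out? Linear values for games with variable supports. *International Game Theory Review* 1:301–314.

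Doron-Arad I, Mossel E (2026) It pays to brag? On counterfactual fair credit. Working paper, arXiv:2611.29083.

Dubey P, Neyman A, Weber RJ (1981) Value theory without efficiency. *Mathematics of Operations Research* 6(1):122–128.

Gudmundsson J, Hougaard JL, Makihara K, Rigos A (2026) Efficient liability assignment under shock propagation. Working paper, arXiv:2605.14485.

Molina E, Tejada J, Weiss T (2020) Some game theoretic marketing attribution models. Working paper, arXiv:2012.00812.

Owen G (1972) Multilinear extensions of games. *Management Science* 18(5, part 2):64–79.

Shapley LS (1953) A value for n-person games. *Contributions to the Theory of Games II*, 307–317 (Princeton University Press).

Singal R, Besbes O, Desir A, Goyal V, Iyengar G (2019) Shapley meets uniform: An axiomatic framework for attribution in online advertising. Manuscript of May 22, 2019. Journal version: *Management Science* (2022) 68(10):7457–7479.

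Weber RJ (1988) Probabilistic values for games. Roth AE, ed., *The Shapley Value: Essays in Honor of Lloyd S. Shapley*, 101–120 (Cambridge University Press).

Zhao K, Mahboobi SH, Bagheri SR (2018) Shapley value methods for attribution modeling in online advertising. Working paper, arXiv:1804.05327.

## Appendix A: Remainder of the proof of Theorem 1

The following verification is essentially that of SBDGI.

*Proof.* Linearity and the null player property can be read off from (2).

For symmetry, let $d_r(\mathcal X)$ be the difference in braces in (2). Condition (A) says that $d_r(\mathcal X)=d_j(\mathcal X)$. Subtracting both sides of (B) from $v(\mathcal X\cup\{r,j\})$ gives $d_r(\mathcal X\cup\{j\})=d_j(\mathcal X\cup\{r\})$. So the sums defining $\psi_r$ and $\psi_j$ agree term by term.

For efficiency, note that
$$\sum_r(\psi_r+\tilde\pi_r)=\sum_r\sum_{\mathcal X\subseteq N\setminus\{r\}}W_{\mathcal X}\,\{v(\mathcal X\cup\{r\})-v(\mathcal X)\}.$$
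On the right, the value of a coalition with $k\ge1$ members and $\ell\ge1$ nonmembers has coefficient $kW(k-1,\ell)-\ell W(k,\ell-1)=0$. The coefficient of $v(N)$ is $|N|\,W(|N|-1,0)=1$, and $v(\emptyset)=0$. The sum is therefore $v(N)$. $\square$

The splitting used for uniqueness in Section 3 has precedents. Weber (1988) uses linearity and a dummy axiom to reduce a player's value to that player's own marginal contributions. Doron-Arad and Mossel (2026) split a game into realized and counterfactual parts in a different model of credit.

## Appendix B: The domain of the axioms

Neither proof above uses the next statement. It shows that working with all games in Theorem 1 does not strengthen the axioms by enlarging their linear domain.

**PROPOSITION 1.** *The games of absorbing chains with states $\mathbb S$ and actions $\mathbb A$ span the space of all games.*

*Proof.* Take $\lambda_s=1/m$ and $\beta_s^a$ proportional to $2^a$. For $t\in(0,\frac1{m+1})^N$, set $p^a_{ss'}=t_{(s,a)}$ for all $s'\in\mathbb S\cup\{c\}$, and send the remaining probability to $q$. This chain is absorbing.

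Give the player $(s,a)$ the mass $\beta_s^at_{(s,a)}$ and its counterfactual the mass $\beta_s^at_{(s,1)}$. Let $x_Z\in(0,1)$ be the total mass of a nonempty coalition $Z$, which may contain a counterfactual player. Grouping the paths in (1) by length gives
$$v(Z)=\frac1m\sum_{T\ge1}x_Z^T.$$

As a linear form in $t$, the mass $x_Z$ determines $Z$. Indeed, for $a\ne1$, the coefficient of $t_{(s,a)}$ shows whether $(s,a)\in Z$. The coefficient of $t_{(s,1)}$ identifies the remaining members at $s$, by uniqueness of binary expansions. We may therefore fix $t$, outside finitely many hyperplanes, so that the numbers $x_Z$ are distinct.

Suppose that a linear functional $\sum_Z\gamma_Zv(Z)$ vanishes on the games of all absorbing chains. Apply it to the chain with parameter $zt$ for $0<z\le1$, and compare powers of $z$. This yields $\sum_Z\gamma_Zx_Z^T=0$ for all $T\ge1$. The $x_Z$ are distinct and nonzero, so the Vandermonde determinant forces $\gamma=0$. $\square$
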